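# Ties, noise and consensus under the Bayesian heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Individuals in a network repeatedly multiply their own posterior by those of their neighbours. We ask when their beliefs converge, and when they agree, without assuming that the weighted product of initial posteriors has a unique mode. The prior is uniform on a finite union of compact boxes, and the initial posteriors are positive, continuous and subanalytic (for example, real analytic). A fixed strongly connected network guarantees consensus if and only if all its eigenvalues but the largest have modulus below one. Among undirected networks only the complete one does. If links fail independently with any probability strictly between zero and one, every strongly connected network reaches consensus almost surely. If instead individuals randomly skip rounds, such a network guarantees consensus if and only if its adjacency matrix without self-links is invertible. None of these guarantees extends to all infinitely differentiable posteriors.

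## 1 Introduction

This paper studies long-run beliefs under the Bayesian heuristic of Levy and Razin (working paper, henceforth LR). An individual who uses the heuristic treats the posteriors she hears as conditionally independent evidence, and so multiplies them. Theorem 1 of LR considers a fixed, strongly connected and aperiodic network. It states that everyone converges to the same belief, supported on modes of $\prod_j (h_0^j)^{\alpha_j}$. Here $h_0^j$ are the initial posteriors and $\alpha$ is the Perron–Frobenius eigenvector.

When the mode is unique, concentration on the modes implies both convergence and agreement. With several modes it implies neither. In LR's own three-person star there are analytic posteriors that lead to three different limit beliefs (Example 1 below), so the consensus statement is false as it stands. Ties are also natural. With symmetric binary signals on a regular network, one occurs whenever the signals split evenly.

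We prove two theorems that allow arbitrary ties, including degenerate modes and continua of modes, in any dimension. Both assume a uniform prior, a compact state space, self-links, and *regular* posteriors, meaning positive, continuous and subanalytic ones.

Theorem 1 settles the case of a fixed network. It gives necessary and sufficient conditions on the eigenvalues for guaranteed convergence, for guaranteed periodicity and, under strong connectivity, for guaranteed consensus. It also describes what happens otherwise: on every network, beliefs asymptotically follow a rotation of a compact group, outside a set of rounds of density zero. On undirected networks the limiting period is at most two.

Theorem 2, the main result, shows that arbitrarily little noise restores the consensus conclusion on every strongly connected network. It suffices that in each round each link has probability at least $\varepsilon>0$ of being the only active one. The network may otherwise depend on the history in any way. The weights $\alpha$ become random, and they approach the Perron–Frobenius weights as the noise vanishes. The kind of noise matters. If individuals skip rounds but links never fail, consensus is guaranteed exactly when a determinant is nonzero.

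The closest earlier work is the following. Rahimian and Jadbabaie (2016) obtain concentration on the modes for finitely many states. They state that the limit is uniform over tied modes, which also needs an additional assumption. Anunrojwong and Sothanaphan (2018) treat infinite and unbounded state spaces. Their consensus theorem on $\mathbb R^d$ needs less smoothness than ours but assumes a unique maximizer. Levy and Razin (2018) develop the model further and already report that beliefs may polarize, so we claim no novelty for the mere possibility of disagreement. Time-varying and random networks appear in Molavi, Tahbaz-Salehi and Jadbabaie (2018) and in Parasnis, Franceschetti and Touri (2020), in models where new signals arrive in every period.

Our methods also have antecedents. Using tame geometry to show that limits exist is familiar from stochastic games (Bewley and Kohlberg 1976; Bolte, Gaubert and Vigeral 2015). The key step in Theorem 2 is analogous to Furstenberg's lemma that stationary measures of strongly irreducible random matrix products give no mass to proper subspaces (see Bougerol and Lacroix 1985). Here the sets to be avoided are curved, the matrices may be singular, and the rounds may be dependent, so we give a separate argument.

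## 2 The Model

There are $n\ge2$ individuals. The state space $\Omega\subset\mathbb R^d$ is a finite union of compact boxes with nonempty interiors, and the common prior is uniform. Individual $j$ starts with a continuous and strictly positive density $h_0^j$. LR consider $\Omega=[0,1]$. Finite state spaces correspond to disjoint boxes of equal volume with densities constant on each.

A *network* is an $n\times n$ matrix $T$ of zeros and ones with unit diagonal, where $T_{ij}=1$ means that $i$ hears $j$. If the network in round $k$ is $T_k$, the heuristic gives
$$h_k^i\propto\prod_j (h_{k-1}^j)^{(T_k)_{ij}}.$$
Convergence of beliefs means weak convergence. There is *consensus* if all $n$ beliefs converge to the same limit.

Let $\ell(\omega)$ be the column vector with entries $\log h_0^j(\omega)$. For a row vector $a\in\mathbb R^n$, write $|a|=\sum_j|a_j|$. Let $\mu_a$ be the distribution with density proportional to $e^{a\ell(\omega)}$, and let $M(a)$ be its set of modes. By induction,
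$$h_k^i=\mu_{a_k^i},\qquad\text{where $a_k^i$ is row $i$ of }\ \Pi_k=T_k\cdots T_1 .$$

We use two elementary facts. First, since $\ell$ is bounded,
$$|a_k-a_k'|\to0\quad\Longrightarrow\quad \mu_{a_k}-\mu_{a_k'}\to0\text{ in total variation.}\tag{1}$$
Second, as in LR, for every open neighbourhood $U$ of $M(\alpha)$,
$$|a_k|\to\infty,\quad a_k/|a_k|\to\alpha\quad\Longrightarrow\quad\mu_{a_k}(U)\to1.\tag{2}$$
Indeed, for some $\delta>0$ and all large $k$, the values of $a_k\ell$ on a fixed neighbourhood of a mode exceed all its values outside $U$ by $\delta|a_k|$.

**Example 1:** *Two competing states.* Let $\Omega=[0,1]$, fix a column vector $x\in\mathbb R^n$, and set
$$h_0^j(\omega)\propto\exp\big((\omega-\tfrac12)^2+x_j\omega\big).$$
With $\sigma(\xi)=e^\xi/(1+e^\xi)$, we claim that whenever $|a_k^i|\to\infty$,
$$h_k^i-\big[\sigma(a_k^ix)\,\delta_1+(1-\sigma(a_k^ix))\,\delta_0\big]\to0\quad\text{weakly.}\tag{3}$$
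Put $y=|a_k^i|$, $\xi=a_k^ix$ and $u=|2\omega-1|$. Under $h_k^i$, the density of $u$ is proportional to $e^{yu^2/4}\cosh(\xi u/2)$. The second factor is nondecreasing in $u$, so $u\to1$ in probability as $y\to\infty$, uniformly in $\xi$. Given $u$, the probability that $\omega>\frac12$ is $\sigma(\xi u)$. Since $\sup_\xi|\sigma(\xi u)-\sigma(\xi)|\to0$ as $u\to1$, (3) follows.

Now take LR's star,
$$T=\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\end{pmatrix},\qquad x=(0,\ \log3,\ -\log3)^\top .$$
Here $Tx=x$. The three beliefs converge, and their limits give the state $1$ the probabilities $\frac12$, $\frac34$ and $\frac14$. The same happens with two states and initial log-odds $x$.

### 2.1 Limit properties of the heuristic

The (globally) *subanalytic* sets form the smallest class that contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and is closed under products, finite unions, complements and projections. Adding the graph of $\exp$ gives the *definable* sets. A function is subanalytic or definable if its graph is.

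We call the initial posteriors **regular** if they are positive, continuous and subanalytic. Then $\ell$ is subanalytic too. Positive analytic densities and positive continuous splines are regular.

We use three published results.

**(F1) O-minimality** (van den Dries and Miller 1994; for the consequences see van den Dries 1998). Sets and functions described by first-order formulas in definable data are definable. Moreover:

- The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components.
- A bounded definable function on $[1,\infty)$ has a limit at infinity.
- A definable subset of $\mathbb R^p$ has empty interior exactly when its dimension is below $p$. This holds for the boundary of any definable set. Dimension is additive over fibres of constant dimension.
- A definable function on $X$ is continuous outside a definable set of dimension below $\dim X$. If $X$ is a vector space, the same holds for differentiability.

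**(F2) Preparation** (Parusiński 1994; Lion and Rolin 1997; see Cluckers and Miller 2011, Theorem 2.4). Let $g(b,c)$ be subanalytic on $\mathbb R^p\times\mathbb R$. The domain has a finite partition into pieces whose nonempty fibres over $b$ are either all points or all open intervals. On each piece of the second kind,
$$g(b,c)=A(b)\,|c-\theta(b)|^\kappa\,U(b,c),$$
where $\kappa$ is a rational constant, $c\ne\theta(b)$, and $|U|$ lies between two positive constants.

**(F3) Volumes** (Comte, Lion and Rolin 2000; Cluckers and Miller 2011, Theorem 1.3). In a subanalytic family of bounded sets, the volume is a polynomial in subanalytic functions of the parameter and in logarithms of positive subanalytic functions of it. In particular it is definable.

The next two propositions are tools for the network results. Limits of $\mu_{ta}$ along a single ray are the classical subject of Laplace's method (Hwang 1980). We need to let the direction move as well.

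**Proposition 1:** *Suppose the posteriors are regular. For each continuous $\varphi:\Omega\to\mathbb R$, the function $a\mapsto\int\varphi\,d\mu_a$ is a uniform limit on $\mathbb R^n$ of definable functions.*

**Proof:** Step functions approximate $\varphi$ uniformly, so it suffices to treat $\mu_a(B)$ for a box $B$. Put
$$V_B(a,c)=\operatorname{vol}\{\omega\in\Omega\cap B:a\ell(\omega)>c\},\qquad Z_B(a)=\int_{\Omega\cap B}e^{a\ell}=\int_{\mathbb R}e^cV_B(a,c)\,dc .$$
We drop the subscript when $B\supset\Omega$, so that $\mu_a(B)=Z_B(a)/Z(a)$.

*Step 1.* Call $g(b,c)$ *slow* if there is a constant $C\geq1$ with the following property. For every $b$, each bounded interval $I$ on which $g(b,\cdot)>0$ contains an interval $J$ with $|J|\ge|I|/C$ and $\sup_Jg\le C\inf_Jg$. We show that $V$ is slow.

Subanalytic functions are slow. To see this, take the longest of the intervals into which the partition in (F2) cuts $I$. On its middle third, $|c-\theta(b)|$ varies by a factor of at most two.

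By (F3), $V=Q(f,\log g_1,\dots,\log g_p)$, where $Q$ is a polynomial, $f$ is a subanalytic vector and the $g_l>0$ are subanalytic. Apply slowness to $g_1,\dots,g_p$ in turn. This gives a constant $C_1$ and an interval $J'\subset I$ with $|J'|\ge|I|/C_1$, on which each $g_l(a,\cdot)$ varies by a factor of at most $C_1$. For $c,c_0\in J'$,
$$\log g_l(a,c)=y_l+\log\frac{g_l(a,c)}{g_l(a,c_0)},\qquad y_l=\log g_l(a,c_0).$$
The logarithm of the ratio is evaluated in $[1/C_1,C_1]$, where $\log$ is subanalytic. So on $J'$ the function $V(a,\cdot)$ agrees with a member of one fixed subanalytic family, with free parameters $(a,c_0,y)$. That family is slow, and hence so is $V$.

*Step 2.* Define
$$\Gamma_a=\{c:\ V(a,c)>0,\ \ V(a,c+1)\le e^{-1/2}V(a,c)\}.$$
By (F1), $\Gamma_a$ has at most $K$ components, with $K$ independent of $a$. Their lengths are uniformly bounded too. Indeed, let $I\subset\Gamma_a$ be a bounded interval and take $J\subset I$ from Step 1. If $c,c+m\in J$ with $m$ a positive integer, then $e^{m/2}\le C$. Thus $|I|\le C(2\log C+1)$.

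Suppose $V(a,c)>0$. Since $V(a,\cdot)$ is nonincreasing and eventually zero, there is a least integer $m\ge0$ with $c+m\in\Gamma_a$. Each unit step before then multiplies $e^cV(a,c)$ by more than $e^{1/2}$. By Markov's inequality this quantity never exceeds $Z(a)$. Hence $e^cV(a,c)\le e^{-\operatorname{dist}(c,\Gamma_a)/2}Z(a)$, and
$$\int_{\operatorname{dist}(c,\Gamma_a)>s}e^cV(a,c)\,dc\le4Ke^{-s/2}Z(a).\tag{4}$$

*Step 3.* With the convention $e^{c_0}=0$, the function
$$Z_B^L(a)=\sup_{c_1\le\dots\le c_L}\ \sum_{l=1}^L(e^{c_l}-e^{c_{l-1}})V_B(a,c_l)$$
is definable, nondecreasing in $L$, and at most $Z_B(a)$. Fix $s>0$ and $\delta\in(0,1)$. Choose as levels $c_l$ the points of $\delta\mathbb Z$ within distance $s+1$ of $\Gamma_a$. By Step 2 their number is at most some $L$ independent of $a$. By (4),
$$Z_B^L(a)\ge\int_{\operatorname{dist}(c,\Gamma_a)\le s}e^cV_B(a,c+\delta)\,dc\ge e^{-\delta}Z_B(a)-4Ke^{-s/2}Z(a).$$
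So $(Z_B-Z_B^L)/Z\to0$ uniformly as $L\to\infty$. This applies also when $B\supset\Omega$. Therefore $Z_B^L/Z^L\to\mu_a(B)$ uniformly. ∎

**Proposition 2:** *Suppose the posteriors are regular. Let $X$ be a nonempty definable set and let $A:X\times[1,\infty)\to\mathbb R^n$ be definable.*

*(i) The limit $\eta(x)=\lim_{t\to\infty}\mu_{A(x,t)}$ exists for every $x\in X$.*

*(ii) For $x$ outside a countable union of definable sets of dimension below $\dim X$, we have $\mu_{A(x',t)}\to\eta(x)$ as $x'\to x$ and $t\to\infty$ jointly. In particular $\eta$ is continuous at such $x$.*

**Proof:** Let $F(x,t)$ be bounded and definable. By (F1), $F_\infty(x)=\lim_tF(x,t)$ exists. This function is definable, and so is
$$t_\delta(x)=\inf\{t\ge1:\ |F(x,t')-F_\infty(x)|\le\delta\text{ for all }t'\ge t\}.$$
Suppose that $F_\infty$ and all the $t_\delta$ with rational $\delta>0$ are continuous at $x$. Then $F(x',t)\to F_\infty(x)$ jointly. By (F1) this excludes only countably many definable sets of lower dimension.

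Take a countable dense set of functions $\varphi\in C(\Omega)$, and for each a sequence of approximants from Proposition 1. Apply the preceding paragraph to these approximants composed with $A$. Both convergence properties pass to uniform limits. As $\Omega$ is compact, this gives weak convergence. ∎

### 2.2 Relaxing the regularity assumption

Smoothness is not enough for convergence, whatever the network. The construction below is in the spirit of known examples of Gibbs measures with no zero-temperature limit (van Enter and Ruszel 2007).

**Proposition 3:** *There is a positive $C^\infty$ density on $[0,1]$ with the following property. If everyone starts with it and $Y_k=\max_i|a_k^i|\to\infty$, then some individual's belief does not converge.*

**Proof:** Let $q(v)=v(2+\sin\log v)$, so that $q(v)\ge v$ and $q'>\frac12$. Choose a smooth $\phi$ that vanishes at $0$ and $1$, is negative in between, and satisfies
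$$\phi(u)=-e^{-1/u},\qquad\phi(1-u)=-e^{-q(1/u)}\qquad(0<u\le\tfrac13).$$
Let the initial density be proportional to $e^\phi$. Then $h_k^i\propto e^{y\phi}$ with $y=|a_k^i|$.

Define $v$ by $q(v)=\log y$, and fix $\delta\in(0,1)$. For $u\le\frac13$, the value $e^{y\phi(1-u)}$ is at least $\exp(-e^{-\delta v/2})$ when $1/u\ge(1+\delta)v$. It is at most $\exp(-e^{\delta v/2})$ when $1/u\le(1-\delta)v$. Hence $\int_{2/3}^1e^{y\phi}\sim1/v$ as $y\to\infty$. In the same way $\int_0^{1/3}e^{y\phi}\sim1/\log y$. So the belief concentrates on $\{0,1\}$, with odds $2+\sin\log v+o(1)$ in favour of $1$.

Now take $y=Y_k$. Since $1\le Y_{k+1}/Y_k\le n$, the corresponding values of $\log v$ tend to infinity with vanishing increments. The beliefs proportional to $e^{Y_k\phi}$ thus have a continuum of limit points. If every individual's belief converged, they would have at most $n$. ∎

## 3 Application I: Fixed networks

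Let $T_k=T$ for all $k$. If $T$ is strongly connected, it is primitive. In that case let $r>1$ be its Perron–Frobenius eigenvalue and $w$ its positive left eigenvector, with $|w|=1$.

Call an eigenvalue $\lambda$ of $T$ *persistent* if $|\lambda|\ge1$. Let $z$ be the vector of phases $\lambda/|\lambda|$ of the persistent eigenvalues. Let $G$ be the closure of $\{z^k:k\ge0\}$, with powers taken coordinatewise. This is a compact group, and we give it its Haar probability measure. Write $h_k=(h_k^1,\dots,h_k^n)$, and let $\rho$ be a metric for weak convergence of such profiles.

We say that a property is *guaranteed* if it holds for every $\Omega$ and all regular posteriors.

**Theorem 1:** *Let $T$ be any network.*

*(i) For regular posteriors there is an almost everywhere continuous map $\eta=(\eta^1,\dots,\eta^n)$ from $G$ to belief profiles such that*
$$\frac1K\sum_{k=1}^K\rho\big(h_k,\eta(z^k)\big)\to0 .$$
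*The time average of $i$'s beliefs converges to $\int_G\eta^i(g)\,dg$. If $T$ is strongly connected, every $\eta^i(g)$ is supported on $M(w)$.*

*(ii) Let $q\ge1$ be an integer. Convergence of all beliefs along each residue class of rounds modulo $q$ is guaranteed if and only if $\lambda^q$ is real and positive for every persistent $\lambda$.*

*(iii) If $T$ is strongly connected, consensus is guaranteed if and only if $r$ is its only persistent eigenvalue.*

*When the condition in (ii) or (iii) fails, the property fails for some analytic posteriors on $[0,1]$.*

**Example 2:** *Undirected and directed networks.* Let $T$ be connected and undirected. Its eigenvalues are real, so with regular posteriors beliefs converge along even rounds and along odd rounds. Full convergence is guaranteed exactly when the least eigenvalue exceeds $-1$.

Consensus is guaranteed exactly when $T$ is complete. Indeed, the complete network has eigenvalues $n$ and $0$. In any other network, two unlinked individuals give a $2\times2$ identity principal submatrix. By Cauchy interlacing, the second largest eigenvalue is then at least $1$.

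Directed networks allow more. Suppose three individuals all hear one another, except that 3 does not hear 2. The eigenvalues are $0$ and $(3\pm\sqrt5)/2$, so consensus is guaranteed.

Suppose instead that 1 hears 2 and 3, both of them hear 4, and 4 hears 1. The roots $r,\lambda,\bar\lambda$ of $(t-1)^3=2$ are persistent eigenvalues. If $\lambda^q=\bar\lambda^q$, the Galois automorphism that fixes $\lambda$ and swaps the other two roots gives $\lambda^q=r^q$. This is impossible, so no period is guaranteed.

**Proof of Theorem 1:** (i) By the Jordan decomposition,
$$T^k=\sum_{\lambda\text{ persistent}}\lambda^kC_\lambda(k)+o(1),$$
where the $C_\lambda$ are matrix polynomials. For $g\in G$, let $A^i(g,t)$ be row $i$ of
$$\operatorname{Re}\sum_{\lambda\text{ persistent}}g_\lambda|\lambda|^tC_\lambda(t),$$
and let $\nu(g,t)=(\mu_{A^i(g,t)})_i$. By (1),
$$\rho\big(h_k,\nu(z^k,k)\big)\to0.\tag{5}$$

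A closed subgroup of a torus is a compact manifold cut out by finitely many monomial equations. So $G$ and the $A^i$ are definable, and definable subsets of $G$ of lower dimension are null. By Proposition 2, $\eta(g)=\lim_t\nu(g,t)$ exists everywhere, and the convergence is joint at almost every $g$.

Fix $\delta>0$. Each point $g$ of joint convergence has an open neighbourhood on which $\rho(\nu(\cdot,t),\eta(g))\le\delta$ for all $t$ above some threshold. On it we also have $\rho(\eta(\cdot),\eta(g))\le\delta$. Finitely many of these neighbourhoods have a union $U$ of measure above $1-\delta$. By (5), $\rho(h_k,\eta(z^k))\le3\delta$ for all large $k$ with $z^k\in U$.

By Weyl's theorem $(z^k)$ is equidistributed in $G$, so these rounds have lower density at least $1-\delta$. As $\rho$ is bounded, the first assertion follows. The second follows by applying equidistribution to the bounded, almost everywhere continuous functions $g\mapsto\int\varphi\,d\eta^i(g)$. Finally, if $T$ is strongly connected then $A^i(g,t)=r^tv_iw+o(r^t)$ with $v_i>0$, and (2) applies.

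(ii) If the condition holds, then $z^k$ depends only on $k$ modulo $q$, and (5) gives convergence along each class.

Conversely, let $\lambda$ be persistent with $\lambda^q$ not a positive real. Choose a right eigenvector $u$ with $u_i=1$ for some $i$, and use Example 1 with $x=\operatorname{Re}u$. Since $\lambda\ne1$, individual $i$ hears somebody else, so $|a_k^i|\ge k$. Also $a_k^ix=\operatorname{Re}\lambda^k$.

The limit points of the powers of $(\lambda/|\lambda|)^q$ form a nontrivial closed subgroup of the circle. They therefore include $1$ and a point with negative real part. So along multiples of $q$, we have $a_k^ix\ge\frac12$ infinitely often and $a_k^ix\le0$ infinitely often. By (3), $h_k^i$ does not converge along this class.

(iii) If $r$ is the only persistent eigenvalue, then $a_k^i=r^kv_iw+o(1)$. By (1), everyone converges to $\lim_t\mu_{tw}$, which exists by Proposition 2(i).

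Now let $\lambda\ne r$ be persistent. If it is not a positive real, convergence can fail by (ii). Otherwise use Example 1 with a real right eigenvector $x$ for $\lambda$. Since $wx=0$, there are $i,j$ with $x_i>0>x_j$. By (3), the limit probability of state $1$ is above $\frac12$ for $i$ and below $\frac12$ for $j$. ∎

## 4 Application II: Noisy networks

Fix a strongly connected network $T$. Let the networks $T_k$ be random and adapted to a filtration $(\mathcal F_k)$. We consider two kinds of noise, each with a constant $\varepsilon>0$.

**Link noise.** Group the off-diagonal ones of $T$ into *links*. A link is either a single entry $(i,j)$, which we call one-way, or a pair $(i,j),(j,i)$, which we call two-way. Any such grouping is allowed. Conditional on $\mathcal F_{k-1}$, each link has probability at least $\varepsilon$ of being the only one active in round $k$. Nothing else is assumed about $T_k$. This covers independent failures with probabilities in $(0,1)$, as well as random pairwise meetings.

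**Attention noise.** In each round some individuals listen to all their neighbours in $T$, and the others keep their beliefs. Thus $T_k=I+D_k(T-I)$, where $D_k$ is diagonal with entries zero or one. Conditional on $\mathcal F_{k-1}$, each individual has probability at least $\varepsilon$ of being the only listener. This covers independent skipping of rounds with probabilities in $(0,1)$.

**Theorem 2:** *Let $T$ be strongly connected and the posteriors regular. Assume either link noise, or attention noise with $\det(T-I)\ne0$. Then almost surely:*

*(i) There is consensus.*

*(ii) The vectors $a_k^i/|a_k^i|$ converge to a common, strictly positive random vector $\alpha$. The limit belief is supported on the set $M(\alpha)$ of modes of $\prod_j(h_0^j)^{\alpha_j}$.*

*(iii) Only unanimous ties survive: from some round on, each density $h_k^i$ is constant on $M(\alpha)$.*

*In addition:*

*(iv) If $\Pr(T_k\ne T)\le p$ for every $k$, then $\mathbb E|\alpha-w|\le Cp$, where $C$ depends only on $T$.*

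*Conversely, under attention noise with $\det(T-I)=0$, there are analytic posteriors on $[0,1]$ for which consensus fails almost surely.*

**Example 3:** *The line.* Place $n\ge3$ individuals on an undirected line. The case $n=3$ is LR's star. Without noise, consensus is never guaranteed. With link noise it is guaranteed almost surely for every $n$. With attention noise it is guaranteed almost surely exactly when $n$ is even. More generally, on an undirected tree the condition $\det(T-I)\ne0$ says that the individuals can be divided into linked pairs. This is because the nonzero terms of the determinant correspond to perfect matchings, and a tree has at most one.

The idea of the proof is as follows. By Proposition 2, consensus can fail only if $\alpha$ lies in one of countably many thin sets. We cannot simply appeal to genericity, because we know of no density for $\alpha$. Moreover, a single two-way meeting can confine $\alpha$ to a hyperplane forever. We therefore work inside the subspace that eventually survives. We show that after any history, some sequence of rounds of bounded length excludes a given thin set for good.

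**Proof of Theorem 2:** Call a network *elementary* if it has a single active link (under link noise) or a single listener (under attention noise). Any prescribed sequence of $m$ elementary networks occurs next with conditional probability at least $\varepsilon^m$.

Let $P$ be the product of all the elementary networks in a fixed order. Each factor is at least $I$ entrywise, so $P\ge T$ and $P^n$ is strictly positive. Let $\pi$ be the positive left eigenvector of $P$, with $|\pi|=1$.

**Claim 1:** *Under either kind of noise, almost surely $|a_k^i|\to\infty$ and $a_k^i/|a_k^i|\to\alpha$ for all $i$, where $\alpha$ is strictly positive. For each $k$, $\alpha$ is a convex combination of the normalized rows of $\Pi_k$.*

*Proof:* Almost surely, infinitely many disjoint blocks of rounds have product $P^n$. Each such block multiplies the smallest row sum by at least $n$, and no round lowers it. After the first block, $\Pi_k$ is strictly positive.

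Fix columns $j,j'$ and consider the ratios $\zeta_i=(\Pi_k)_{ij}/(\Pi_k)_{ij'}$. Each round replaces them by weighted averages, so the intervals $[\min_i\zeta_i,\max_i\zeta_i]$ are nested. By Birkhoff's contraction theorem (Seneta 2006, Chapter 3), left multiplication by a fixed positive matrix shrinks $\log(\max_i\zeta_i/\min_i\zeta_i)$ by a fixed factor below one. So the ratios converge to a common positive limit, which gives $\alpha$.

All later rows lie in the closed convex cone spanned by the rows of $\Pi_k$. This gives the last assertion. □

The next claim says that varying the lengths of a few conversations moves the weights in every available direction.

**Claim 2:** *There are elementary networks $E_1,\dots,E_L$ and a definable map $\Psi:(0,\infty)^L\to H$, where $H$ is the row space of $E_L$, such that:*

*(a) $\Psi(m)=\pi E_1^{m_1}\cdots E_L^{m_L}$ whenever the $m_l$ are positive integers;*

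*(b) the map $(s,m)\mapsto s\Psi(m)$ from $(0,\infty)^{L+1}$ to $H$ is open.*

*Proof:* Consider link noise first, and put $L=n-1$. Choose a link, two-way if there is one. Label two individuals so that $n$ hears $n-1$ through it. Having labelled $n,\dots,j+1$, strong connectivity provides a link through which a labelled individual hears an unlabelled one. Label the latter $j$. Thus each $j<n$ is heard by some $j^+>j$ through a chosen link. Let $E_j$ be the elementary network of that link.

For a row vector $\beta$ and a positive integer $t$, the map $\beta\mapsto\beta E_j^t$ acts as follows:

- for a one-way link, it replaces $\beta_j$ by $\beta_j+t\beta_{j^+}$;
- for a two-way link, it replaces both $\beta_j$ and $\beta_{j^+}$ by $2^{t-1}(\beta_j+\beta_{j^+})$.

These formulas are smooth and definable for real $t>0$, and they preserve positivity. Define $\Psi(m)$ by applying them to $\pi$ for $j=1,\dots,n-1$ in order, with $t=m_j$.

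Coordinate $j$ is untouched after step $j$. So $\Psi_j$ depends only on $m_1,\dots,m_j$, and $\partial\Psi_j/\partial m_j>0$. Hence $m\mapsto(\Psi_1,\dots,\Psi_{n-1})$ is a local diffeomorphism.

If $E_{n-1}$ is two-way, then $H=\{\beta:\beta_{n-1}=\beta_n\}$, and $\Psi$ itself is an open map into $H$. Otherwise all links are one-way, $H=\mathbb R^n$ and $\Psi_n=\pi_n>0$. Then $(s,m)\mapsto s\Psi(m)$ is a local diffeomorphism. In both cases (b) holds.

Under attention noise put $L=n$, and let $E_j$ be the network in which only $j$ listens. Let $b_j$ be row $j$ of $T-I$. Its $j$th entry is zero, so $E_j$ is invertible and $\beta E_j^t=\beta+t\beta_jb_j$. Composing these formulas gives
$$\Psi(m)=\pi+c(m)(T-I),$$
where $c_j(m)$ is $m_j$ times a positive polynomial in $m_1,\dots,m_{j-1}$. So $c$ is a local diffeomorphism. Since $T-I$ is invertible, $\Psi$ is an open map into $H=\mathbb R^n$. □

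**Claim 3:** *Let $(S_b)$ be a definable family of subsets of $\mathbb R^L$, each with empty interior. There is an integer $K$ such that every $S_b$ is disjoint from at least one of the cubes*
$$Q_m=m+(-\tfrac13,\tfrac13)^L,\qquad m\in\{1,\dots,K\}^L.$$

*Proof:* We use induction on $L$. For $L=0$ the sets are empty. For $L\ge1$, let $K_0$ exceed the number of components of every fibre $\{t:(x,t)\in S_b\}$, where $x\in\mathbb R^{L-1}$. For $q=1,\dots,K_0$, let $X_{b,q}$ be the set of $x$ whose fibre meets $(q-\frac13,q+\frac13)$.

Over $\bigcap_qX_{b,q}$, each fibre has more points than components and so contains an interval. Since $\dim S_b<L$, this intersection has empty interior. Adding to it the boundaries of all the $X_{b,q}$ gives a definable family $S_b'$ of sets with empty interior.

By induction, a cube $Q'$ from a fixed finite grid misses $S_b'$. Being connected, $Q'$ is contained in or disjoint from each $X_{b,q}$. It is not contained in all of them. So $Q'\times(q-\frac13,q+\frac13)$ misses $S_b$ for some $q$. □

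The row spaces of the matrices $\Pi_k$ decrease. They are therefore eventually equal to a random subspace $R_\infty$, which contains $\alpha$. By a *cone* we mean a set closed under multiplication by positive numbers.

**Claim 4:** *Let $R\ne\{0\}$ be a subspace, and let $S\subset R$ be a definable cone with empty interior in $R$. Then the event $\mathcal A=\{R_\infty=R,\ \alpha\in S\}$ has probability zero.*

*Proof:* For each real $n\times n$ matrix $\Pi$ with $H\Pi=R$, put
$$S_\Pi=\{m\in(0,\infty)^L:\ \Psi(m)\Pi\in S\}.$$
This is a definable family. The linear surjection $\beta\mapsto\beta\Pi$ from $H$ to $R$ is open. If $S_\Pi$ had an interior point, Claim 2(b) would therefore give the cone $S$ an interior point in $R$. So Claim 3 applies, and it yields one $K$ that works for all such $\Pi$.

For $m\in\{1,\dots,K\}^L$, write
$$W_m=E_1^{m_1}\cdots E_L^{m_L},\qquad O_m=\{s\Psi(m'):s>0,\ m'\in Q_m\}.$$
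By Claim 2, $O_m$ is an open neighbourhood of $\pi W_m$ in $H$. The map $\beta\mapsto\beta W_m$ is continuous and takes values in $H$. There are finitely many $m$, so there is one $\delta>0$ such that
$$|\beta-\pi|\le\delta\quad\Longrightarrow\quad\beta W_m\in O_m\ \text{ for all }m\in\{1,\dots,K\}^L.$$
By the Perron–Frobenius theorem, we can choose $J$ so that all normalized rows of $P^J$ lie within $\delta$ of $\pi$. Neither $K$ nor $J$ depends on the history.

Consider any history in which $\Pi_k$ has row space $R$. There are two cases.

*Case 1: $H\Pi_k\ne R$.* If $T_{k+1}=E_L$, the row space shrinks to $H\Pi_k$, and $\mathcal A$ cannot occur.

*Case 2: $H\Pi_k=R$.* Choose $m\in\{1,\dots,K\}^L$ with $Q_m\cap S_{\Pi_k}=\emptyset$. Suppose the next rounds are the elementary factors of $P^JW_m$, read from right to left. By Claim 1 we then have $\alpha=s\beta W_m\Pi_k$ for some $s>0$ and some $\beta$ with $|\beta-\pi|\le\delta$. So $\alpha$ is a positive multiple of $\Psi(m')\Pi_k$ for some $m'\in Q_m$. Hence $\alpha\notin S$, and again $\mathcal A$ cannot occur.

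In both cases a sequence of elementary rounds of uniformly bounded length rules out $\mathcal A$. So there is $\varepsilon'>0$ such that $\Pr(\mathcal A\mid\mathcal F_k)\le1-\varepsilon'$ whenever $\Pi_k$ has row space $R$. On $\mathcal A$ this holds for all large $k$. By Lévy's zero–one law, however, $\Pr(\mathcal A\mid\mathcal F_k)\to1$ almost surely on $\mathcal A$. Therefore $\Pr(\mathcal A)=0$. □

We can now finish the proof. The subspace $R_\infty$ is spanned by integer vectors, so it has countably many possible values $R$. We treat each in turn.

*Parts (i) and (ii).* Apply Proposition 2 with $X=\{x\in R:|x|=1\}$ and $A(x,t)=tx$. The cone over each of the countably many exceptional sets is definable and has dimension below $\dim R$. By Claim 4, almost surely on $\{R_\infty=R\}$, the vector $\alpha$ is not exceptional. For every $i$ we have $a_k^i\in R$ eventually, $|a_k^i|\to\infty$ and $a_k^i/|a_k^i|\to\alpha$. So $h_k^i\to\eta(\alpha)$, which does not depend on $i$. By (2), this limit is supported on $M(\alpha)$.

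*Part (iii).* The function $\Phi(a)=\max_\omega a\ell(\omega)$ on $R$ is definable and positively homogeneous. Its points of non-differentiability form a definable cone with empty interior. By Claim 4, $\Phi$ is differentiable at $\alpha$ almost surely on $\{R_\infty=R\}$.

For $\omega\in M(\alpha)$, the function $\Phi(a)-a\ell(\omega)$ is nonnegative on $R$ and vanishes at $\alpha$. So $a\mapsto a\ell(\omega)$ is the derivative of $\Phi$ at $\alpha$, and is the same functional on $R$ for every $\omega\in M(\alpha)$. Since $a_k^i\in R$ eventually, (iii) follows.

*Part (iv).* By the Perron–Frobenius theorem, the normalized rows of $T^{k-1}$ lie within $C_0\gamma^k$ of $w$. Here $C_0$ and $\gamma<1$ depend only on $T$. Let $\tau$ be the first round with $T_\tau\ne T$. By Claim 1, $|\alpha-w|\le C_0\gamma^k$ on $\{\tau=k\}$, and $\alpha=w$ on $\{\tau=\infty\}$. Since $\Pr(\tau=k)\le p$, we get $\mathbb E|\alpha-w|\le C_0p/(1-\gamma)$.

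*The converse.* Take $x\ne0$ with $(T-I)x=0$. The vector $x$ is not constant, because every row of $T-I$ has a positive sum. Under attention noise, $T_kx=x$ in every round. Use the posteriors of Example 1. By Claim 1 and (3), the limit belief of $i$ almost surely gives state $1$ the probability $\sigma(x_i)$. These numbers are not all equal. ∎

The results sharpen the contrast with the De Groot heuristic. Under averaging, every strongly connected aperiodic network reaches consensus (see Golub and Jackson 2010). The lower eigenvectors describe only the shape of a vanishing disagreement (DeMarzo, Vayanos and Zwiebel 2003). Under the Bayesian heuristic, log-beliefs are added without being rescaled. A component of size $|\lambda|^k$ is negligible next to $r^k$, yet it can decide between states that the leading term leaves tied. This is why the relevant threshold for $|\lambda|$ is one.

Link noise removes the problem by moving the leading term itself, until the only remaining ties are unanimous. Attention noise cannot do so along the kernel of $T-I$. We have settled these two kinds of noise and the noiseless case. A criterion for an arbitrary distribution over networks is left open.

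## References

Anunrojwong, J. and N. Sothanaphan (2018), "Naive Bayesian learning in social networks," *Proceedings of the 19th ACM Conference on Economics and Computation*; arXiv:1805.05878.

Bewley, T. and E. Kohlberg (1976), "The asymptotic theory of stochastic games," *Mathematics of Operations Research* 1.

Bolte, J., S. Gaubert and G. Vigeral (2015), "Definable zero-sum stochastic games," *Mathematics of Operations Research* 40.

Bougerol, P. and J. Lacroix (1985), *Products of Random Matrices with Applications to Schrödinger Operators*, Birkhäuser.

Cluckers, R. and D. J. Miller (2011), "Stability under integration of sums of products of real globally subanalytic functions and their logarithms," *Duke Mathematical Journal* 156; arXiv:0911.4373.

Comte, G., J.-M. Lion and J.-P. Rolin (2000), "Nature log-analytique du volume des sous-analytiques," *Illinois Journal of Mathematics* 44.

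DeMarzo, P., D. Vayanos and J. Zwiebel (2003), "Persuasion bias, social influence, and unidimensional opinions," *Quarterly Journal of Economics* 118.

van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press.

van den Dries, L. and C. Miller (1994), "On the real exponential field with restricted analytic functions," *Israel Journal of Mathematics* 85.

van Enter, A. and W. Ruszel (2007), "Chaotic temperature dependence at zero temperature," *Journal of Statistical Physics* 127.

Golub, B. and M. O. Jackson (2010), "Naïve learning in social networks and the wisdom of crowds," *American Economic Journal: Microeconomics* 2.

Hwang, C.-R. (1980), "Laplace's method revisited: weak convergence of probability measures," *Annals of Probability* 8.

Levy, G. and R. Razin, "A simple Bayesian heuristic for social learning and groupthink," working paper, LSE.

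Levy, G. and R. Razin (2018), "Information diffusion in networks with the Bayesian Peer Influence heuristic," *Games and Economic Behavior* 109.

Lion, J.-M. and J.-P. Rolin (1997), "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Annales de l'Institut Fourier* 47.

Molavi, P., A. Tahbaz-Salehi and A. Jadbabaie (2018), "A theory of non-Bayesian social learning," *Econometrica* 86.

Parasnis, R., M. Franceschetti and B. Touri (2020), "Non-Bayesian social learning on random digraphs with aperiodically varying network connectivity," arXiv:2010.06695.

Parusiński, A. (1994), "Lipschitz stratification of subanalytic sets," *Annales Scientifiques de l'École Normale Supérieure* 27.

Rahimian, M. A. and A. Jadbabaie (2016), "Bayesian heuristics for group decisions," arXiv:1611.01006.

Seneta, E. (2006), *Non-negative Matrices and Markov Chains*, Springer.
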